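\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Cyclic coordinate descent for the minimum volume enclosing ellipsoid:
tight rates and the gain from skipping small steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate methods for the minimum volume enclosing ellipsoid of $m$ points in
$\R^n$ usually choose the coordinate greedily, at the cost of one pass over the
data per update. We determine what happens when the points are visited in turn.
With exact line search, the dual error after $k\ge2$ sweeps is at most
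$5m/(k+3)$, for all data, starting weights and orders. This is tight up to an
absolute constant, even for a fixed order (for $n\ge3$, integer $m/n\ge3$ and
large $k$). We then show that skipping the nearly optimal coordinates removes a
factor $m/n$ from this worst case. From a pivoting start, and in any order, the
resulting algorithm finds an $\eps$-primal feasible solution supported on
$O(n/\eps)$ points in $O(1/\eps+\ln\ln n)$ sweeps. The corresponding pass counts
are $O(n/\eps+n\ln\ln n)$ for the Wolfe--Atwood algorithm and
$O(\eps^{-1}\ln(m/n))$ for the multiplicative algorithm. The method is
deterministic, takes $O(mn^{\omega-1}(1/\eps+\ln\ln n))$ arithmetic operations,
where $\omega$ is a matrix multiplication exponent, and converges linearly with a
data-dependent constant. Among coordinate methods that never step past the exact
minimizer, order $1/\eps$ sweeps are necessary from the standard starts. We also
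give a streaming version and an extension to other design and likelihood problems.
\end{abstract}

\noindent\textbf{Keywords} Minimum volume enclosing ellipsoid; Cyclic coordinate
descent; D-optimal design; Core set

\noindent\textbf{MSC} 90C25, 90C60, 62K05

\section{Introduction}

Given points $x_1,\ldots,x_m\in\R^n$, the minimum volume enclosing ellipsoid
(MVEE) problem asks for the smallest ellipsoid that contains them. John
\cite{John} characterized the solution by weights on its contact points. Finding
these weights is the D-optimal design problem of statistics, and it is also the
standard way to round a polytope or to extract a core set from data
\cite{Todd2016}.

Newton type methods \cite{SunFreund} reach high accuracy, but their iterations
are expensive. The first-order methods fall into two main groups. The
Frank--Wolfe type methods of Khachiyan \cite{Khachiyan} and of Kumar and Yildirim
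\cite{KY}, and the Wolfe--Atwood (WA) algorithm \cite{Atwood,TY}, select one point
greedily in each iteration. With the Kumar--Yildirim start they reach accuracy
$\eps$ in $O(n/\eps+n\ln\ln n)$ iterations and return a sparse solution
\cite{Todd2016}. Every iteration reads all the data. The WA algorithm also
converges linearly, with data-dependent constants \cite{AST,ZhaoAway}.

The second group is built on the multiplicative algorithm, which changes all
weights at once. Cohen, Cousins, Lee and Yang \cite{CCLY} proved that it needs
$O(\eps^{-1}\ln(m/n))$ passes. Its output is dense. Woodruff and Yasuda \cite{WY}
gave a faster randomized implementation for very large $m$, and a streaming
implementation with the same number of passes. Recent work \cite{LYJGH} improves
the dependence on $\eps$ with constants that depend on the data.

Tao, Zhang and Lu \cite{TZL} observed that the dual problem can be posed on the
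nonnegative orthant, where ordinary coordinate descent (CD) applies and the WA
selection rule becomes the Gauss--Southwell rule. In their experiments a
randomized rule was much slower. This raises the question of how much of the
efficiency comes from greedy selection. The cheapest alternative is to visit the
points in turn. General bounds for the cyclic rule \cite{BT,LuoTseng} involve
Lipschitz or error bound constants, which here depend on the data. Moreover, the
cyclic rule can be much slower than the random rule on quadratics
\cite{OswaldZhou,SunYe}. We know of no data-independent bound for it on the MVEE
problem.

We show that greedy selection is unnecessary, provided that small steps are not
taken. Below, $g$ is the dual error divided by $n$, and a \emph{sweep} visits
every point once.
\begin{enumerate}
\item Cyclic CD with exact line search reaches $g\le\eps$ in $O(m/(n\eps))$
sweeps, from any start and in any order (Theorem~\ref{thm:exact}). For integer
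$m/n\ge2$ and $\eps$ below an absolute constant, this is tight for alternating
forward and backward sweeps. It is also tight for a fixed order if $n\ge3$,
$m/n\ge3$ and $\eps\le c(n/m)^2$ (Theorem~\ref{thm:slow}).
\item If nearly optimal coordinates are skipped, then $O(1/\eps+\ln\ln n)$ sweeps
suffice from a pivoting start, again in any order (Theorem~\ref{thm:main}). The
output satisfies Khachiyan's $\eps$-primal feasibility condition and has
$O(n/\eps)$ nonzero weights. A sweep costs $O(mn^{\omega-1})$ operations if its
order is known when it begins (Theorem~\ref{thm:cost}). On each fixed instance
the convergence is linear (Theorem~\ref{thm:local}).
\item Suppose that no step goes past the coordinate minimizer. For $n\ge2$ and
small $\eps$, every selection rule then needs $\Omega(n/\eps)$ updates in the
worst case, from the uniform or the pivoting start. If it works in sweeps, it
needs $\Omega(1/\eps)$ of them (Theorem~\ref{thm:all}). The skipping algorithm
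matches both bounds when $\eps\le1/\ln n$.
\end{enumerate}
A streaming version makes $O(1/\eps+\ln\ln(m/n))$ passes in total and stores
$O(n/\eps+n\ln(m/n))$ points (Theorem~\ref{thm:stream}).

Decreasing thresholds are an old device. They appear in auction algorithms
\cite{Bertsekas,ALT}, in round-robin methods for multicommodity flow
\cite{Fleischer}, in submodular maximization \cite{BV} and in lazy Frank--Wolfe
methods \cite{BPZ}. A threshold readily bounds the number of updates. To bound the
number of sweeps, one must also show that a sweep makes about $n$ updates' worth
of progress, whatever its order. This is the role of Lemma~\ref{lem:round}, our
main tool. It bounds the error after a sweep by the total weight moved during
that sweep, with no Lipschitz constant.

Section 2 recalls the model and Section 3 gives the algorithm. Section 4 proves
the upper bounds and Section 5 the lower bounds. Section 6 treats other
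objectives and streaming data, and Section 7 concludes.

\subsection{Notations}
The vector of ones is $e$, the $i$th unit vector is $e_i$, and inequalities
between vectors are componentwise. Throughout, $0<\eps\le1$. We fix
$\omega\in(2,3]$ such that $r\times r$ matrices can be multiplied, and hence
inverted \cite{BH}, in $O(r^\omega)$ operations. Arithmetic is exact. Constants in
$O(\cdot)$ do not depend on the data, and logarithms inside $O(\cdot)$ are read
as at least $1$.

\section{Theory of MVEE}

\subsection{Model and Duality}
Let $X=\{x_1,\ldots,x_m\}$ consist of nonzero vectors that span $\R^n$, with
repetitions allowed. We consider ellipsoids centered at the origin. The general
case reduces to this one by the lifting $x\mapsto(x,1)$ \cite{Khachiyan}. For
$u\ge0$ put
\[
M(u)=\sum_{i=1}^m u_ix_ix_i^T,\qquad F(u)=\ln\det M(u),\qquad
\kappa_i(u)=\nabla_iF(u)=x_i^TM(u)^{-1}x_i .
\]
We call $u\ge0$ \emph{admissible} if $F(u)$ is finite. The dual problem is
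\begin{equation}\tag{$D$}
h^*=\min_{u\ge0}h(u),\qquad h(u)=e^Tu-F(u).
\end{equation}
Up to an additive constant, this is model $(D_1)$ of \cite{TZL} with the weights
multiplied by $n$. We write $g(u)=(h(u)-h^*)/n$.

The sublevel sets of $h$ are compact. A minimizer $u^*$ has $e^Tu^*=n$ and
$\kappa_i(u^*)\le1$, with equality when $u_i^*>0$. Since
$u_ix_ix_i^T\preceq M(u)$, every admissible $u$ satisfies
\begin{equation}\label{eq:lev}
u_i\kappa_i(u)\le1 .
\end{equation}
The main argument uses only three properties of $F$, valid for admissible $u$.
\begin{enumerate}
\item[(P1)] $F$ is concave.
\item[(P2)] $F(\lambda u)=F(u)+n\ln\lambda$ for $\lambda>0$. Hence
$\kappa(\lambda u)=\kappa(u)/\lambda$ and $u^T\kappa(u)=n$.
\item[(P3)] If $v\ge u$, then $v$ is admissible and $0\le\kappa(v)\le\kappa(u)$.
\end{enumerate}

\begin{definition}[\cite{Khachiyan,AST}]
An admissible $w$ is \emph{$\eps$-primal feasible} if $e^Tw=n$ and
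$\kappa_i(w)\le1+\eps$ for all $i$.
\end{definition}

For such $w$, the ellipsoid $E=\{x:x^TM(w)^{-1}x\le1+\eps\}$ contains $X$, and its
volume is within a factor $(1+\eps)^{n/2}$ of the minimum. Also
$E/\sqrt{(1+\eps)n}\subseteq\operatorname{conv}(\pm X)$; see \cite{Todd2016}. We
use weak duality in the following form.

\begin{lemma}\label{lem:dual}
If $w$ is admissible and $\kappa(w)\le be$, then $h^*\ge n-n\ln b-F(w)$. In
particular, an $\eps$-primal feasible $w$ has $g(w)\le\eps$.
\end{lemma}
\begin{proof}
By (P1) and (P2), every $v\ge0$ satisfies
\[
F(v)\le F(bw)+\kappa(bw)^T(v-bw)\le F(w)+n\ln b+e^Tv-n.\qedhere
\]
\end{proof}

\subsection{Initialization}
The \emph{uniform start} is $u^0=(n/m)e$. For the \emph{pivoting start}, apply
Gaussian elimination with partial pivoting to the matrix with rows $x_i^T$. Give
weight $1$ to the $n$ pivot rows and weight $0$ to the others. This is the
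Kumar--Yildirim scheme \cite{KY,Todd2016} with a particular choice of directions.
Recursive elimination computes it in $O(mn^{\omega-1})$ operations \cite{BH,DDH}.
The next bounds are standard.

\begin{lemma}\label{lem:start}
The uniform start has $g(u^0)\le\ln(m/n)$. The pivoting start has
$g(u^0)\le\ln n$.
\end{lemma}
\begin{proof}
Both starts have $e^Tu^0=n$, so $ng(u^0)=F(u^*)-F(u^0)$. By \eqref{eq:lev},
$u^*\le e$, which gives the first bound.

Elimination yields a matrix $R$ and vectors $\ell_i\in[-1,1]^n$ with
$x_i=R^T\ell_i$. The $\ell_i$ of the pivot rows form a unit triangular matrix, so
$\det M(u^0)=(\det R)^2$. The diagonal entries of $\sum_iu_i^*\ell_i\ell_i^T$ are
at most $n$. Hadamard's inequality gives $\det M(u^*)\le n^n(\det R)^2$.
\end{proof}

\section{Coordinate Descent Algorithm with Skipping}

\subsection{The Exact Step}
Write $\kappa=\kappa_i(u)$. The rank-one formulas give
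\[
h(u+te_i)-h(u)=t-\ln(1+t\kappa),\qquad \kappa_i(u+te_i)=\frac{\kappa}{1+t\kappa}.
\]
Thus $h$ is minimized along coordinate $i$ by the \emph{exact step}
\begin{equation}\label{eq:step}
t=\max\{-u_i,\;1-1/\kappa\}.
\end{equation}
The new point is admissible because $1+t\kappa\ge\kappa>0$. We call the step
\emph{full} if $t=1-1/\kappa$. After a full step $\kappa_i=1$, so $u_i\le1$ by
\eqref{eq:lev}. After any other exact step $u_i=0$ and $\kappa_i\le1$.

\begin{lemma}\label{lem:step}
The exact step lowers $h$ by at least
$\frac12|t|\,(1-\min\{\kappa,1/\kappa\})$.
\end{lemma}
\begin{proof}
If $\kappa\ge1$, then $t=1-1/\kappa$ and the decrease is $-\ln(1-t)-t\ge t^2/2$.
If $\kappa<1$, put $r=1/\kappa-1\ge|t|$. The decrease is $\phi(|t|)$, where
$\phi(s)=s+\ln(1-s\kappa)$ is concave and $\phi(0)=0$. Moreover
$\phi(r)=r-\ln(1+r)\ge r^2/(2+2r)$. Hence
$\phi(|t|)\ge|t|\phi(r)/r\ge|t|(1-\kappa)/2$.
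\end{proof}

\subsection{The Algorithm}
A \emph{visit} to index $i$ computes $\kappa_i$ and may change $u_i$. It is an
\emph{update} if $u_i$ changes. A \emph{round} is any finite sequence of visits
that includes every index. Its order may be chosen adaptively and may differ from
round to round. A sweep is a round without repetitions.

\begin{algorithm}[H]
\caption{Skipping coordinate descent (SCD) for model $(D)$}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $X$, an admissible $u^0$, and $\eps$. Set $u\leftarrow u^0$ and
$\delta\leftarrow1$.
\LOOP
\STATE $w\leftarrow u$, $V\leftarrow0$
\FOR{each index $i$ of the next round}
\IF{$\kappa_i(u)>1+\delta$ or $\kappa_i(u)<1/(1+\delta)$}
\STATE $t\leftarrow\max\{-u_i,\,1-1/\kappa_i(u)\}$
\STATE $u_i\leftarrow u_i+t$, \ $w_i\leftarrow w_i+\max\{t,0\}$, \
$V\leftarrow V+|t|$
\ENDIF
\ENDFOR
\IF{$V\le\delta n$}
\STATE If $\delta\le\eps/4$, output $u$ and $\hat w=nw/e^Tw$ and stop. Otherwise
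set $\delta\leftarrow\delta/2$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The rounds that share a value of $\delta$ form a \emph{phase}. After a sweep, $w$
is the componentwise maximum of the weights before and after it.

\begin{definition}\label{def:visit}
Let $0\le\delta\le1$. A change from $u$ to $u^\dagger=u+te_i$, both admissible, is
a \emph{$\delta$-visit} if
\begin{enumerate}
\item[(V1)] $\kappa_i(u^\dagger)\le1+\delta$, and either $u_i^\dagger=0$ or
$\kappa_i(u^\dagger)\ge1/(1+\delta)$;
\item[(V2)] $t<0$ only if $\kappa_i(u)\le1/(1+\delta)$;
\item[(V3)] $h(u)-h(u^\dagger)\ge\delta|t|/4$.
\end{enumerate}
\end{definition}

Every visit of SCD is a $\delta$-visit. For (V3), use Lemma~\ref{lem:step} and
$\delta/(1+\delta)\ge\delta/2$. Every exact step is a $0$-visit.

\subsection{Comparison with the WA and Multiplicative Algorithms}
Table~\ref{tab} compares the guarantees. The factor $\ln m$ for the multiplicative
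update $u_i\leftarrow u_i\kappa_i(u)$ is real. Take $n=1$, one point of squared
length $1+2\eps$, and $m-1$ points of length $1$. The weight ratio of the long
point to a short one starts at $1$ and grows by the factor $1+2\eps$ per pass.
For $\eps$-primal feasibility it must reach order $m$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Passes & Operations & Nonzero weights\\
\hline
WA \cite{TY,Todd2016} & $n(1/\eps+\ln\ln n)$ & $mn^2(1/\eps+\ln\ln n)$ &
$n(1/\eps+\ln\ln n)$\\
Multiplicative \cite{CCLY} & $\eps^{-1}\ln(m/n)$ &
$mn^{\omega-1}\eps^{-1}\ln(m/n)$ & $m$\\
SCD & $1/\eps+\ln\ln n$ & $mn^{\omega-1}(1/\eps+\ln\ln n)$ & $n/\eps$\\
\hline
\end{tabular}
\caption{Bounds, up to constants, for an $\eps$-primal feasible solution. Passes
exclude the initialization; operations include it.}\label{tab}
\end{table}

\section{Convergence Analysis of the Algorithm}

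\subsection{Convergence Properties of One Round}
A visit controls $\kappa_i$ only at the moment it is made, and later visits may
change $\kappa_i$ greatly. Nevertheless, these conditions, which hold at different
times, combine into one certificate.

\begin{lemma}\label{lem:round}
Suppose that a round of $\delta$-visits, with indices $i_1,\ldots,i_N$ and steps
$t_1,\ldots,t_N$, leads from $u$ to $u'$. Put $V=\sum_l|t_l|$ and
$w=u+\sum_l\max\{t_l,0\}e_{i_l}$. Then
\begin{align}
\kappa(w)&\le(1+\delta)e,\label{eq:r1}\\
e^Tw&\le(1+\delta)n+V,\label{eq:r2}\\
h(u')-h^*&\le2\delta n+V.\label{eq:r3}
\end{align}
\end{lemma}
\begin{proof}
The vector $w$ dominates every state of the round. Comparing it with the state
just after a visit to $i$, we get \eqref{eq:r1} from (P3) and (V1).

At any moment of the round, let $z$ be the state, $S$ the set of indices visited
so far, and $P$ the sum of the positive steps so far. Define
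\begin{equation}\label{eq:phi}
\Phi=\sum_{j\in S}z_j\kappa_j(z)=n-\sum_{j\notin S}z_j\kappa_j(z),
\qquad \Psi=\sum_{j\in S}z_j-P .
\end{equation}
The two expressions for $\Phi$ agree by (P2). We claim that
$\Psi\le(1+\delta)\Phi$ at all times. Both sides start at $0$. Consider a visit
from $z$ to $z^\dagger=z+te_i$. By (P3), $\kappa(z^\dagger)\ge\kappa(z)$ if
$t\le0$, and $\kappa(z^\dagger)\le\kappa(z)$ if $t\ge0$. There are four cases.
\begin{enumerate}
\item \emph{$i\notin S$ and $t\le0$.} By the first expression and (V1), $\Phi$
grows by at least $z_i^\dagger\kappa_i(z^\dagger)\ge z_i^\dagger/(1+\delta)$,
while $\Psi$ grows by $z_i^\dagger$.
\item \emph{$i\notin S$ and $t>0$.} By the second expression and (V1), $\Phi$
grows by at least $z_i\kappa_i(z)\ge z_i\kappa_i(z^\dagger)\ge z_i/(1+\delta)$,
while $\Psi$ grows by $z_i^\dagger-t=z_i$.
\item \emph{$i\in S$ and $t\ge0$.} By the second expression, $\Phi$ does not fall,
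while $\Psi$ is unchanged.
\item \emph{$i\in S$ and $t<0$.} By the first expression and (V2), $\Phi$ falls by
at most $|t|\kappa_i(z)\le|t|/(1+\delta)$, while $\Psi$ falls by $|t|$.
\end{enumerate}
This proves the claim. At the end of the round $\Phi=n$, so with the final value
of $P$,
\begin{equation}\label{eq:mass}
e^Tu'\le(1+\delta)n+P .
\end{equation}
Let $Q=V-P$ be the total length of the negative steps. Since $e^Tw=e^Tu'+Q$, we
obtain \eqref{eq:r2}.

Now pass from $w$ to $u'$ by applying only the negative steps, in their original
order. At each moment this auxiliary state equals the true state plus the positive
steps still to come, so it dominates the true state. The loss of $F$ in a negative
step is the integral of $\kappa_i$ along it. By (P3), this loss is no larger on
the auxiliary path than on the true path. On the true path it is at most $|t|$,
because $h$ does not increase. Hence $F(w)-F(u')\le Q$. Lemma~\ref{lem:dual} with
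$b=1+\delta$, together with \eqref{eq:mass}, gives
\[
h(u')-h^*\le(e^Tu'-n)+n\ln(1+\delta)+F(w)-F(u')\le(\delta n+P)+\delta n+Q.
\qedhere
\]
\end{proof}

\subsection{Global Convergence Rates}
We first treat the cyclic method without skipping.

\begin{theorem}\label{thm:exact}
Let $u^k$ be the result of $k$ sweeps of exact steps, in arbitrary orders, from any
admissible $u^0$. Then
\[
h(u^k)-h^*\le\frac{5m}{k+3}\qquad(k\ge2).
\]
\end{theorem}
\begin{proof}
Put $d_k=h(u^k)-h^*$, and let $V_k$ be the total step length in sweep $k$. From
the end of the first sweep on, all weights lie in $[0,1]$. Thus every step of a
sweep $k\ge2$ has $|t|\le1$. Lemma~\ref{lem:round} with $\delta=0$ gives
$d_k\le V_k\le m$.

By \eqref{eq:step}, such a step has
$1-\min\{\kappa,1/\kappa\}\ge|t|/(1+|t|)\ge|t|/2$. By Lemma~\ref{lem:step} it
lowers $h$ by at least $t^2/4$. The Cauchy--Schwarz inequality yields
\[
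d_{k-1}-d_k\ge\frac{V_k^2}{4m}\ge\frac{d_k^2}{4m}.
\]
If $d_k>0$, it follows that $1/d_k-1/d_{k-1}\ge1/(4m+d_k)\ge1/(5m)$. Starting from
$d_2\le m$, we get $1/d_k\ge1/m+(k-2)/(5m)$.
\end{proof}

The factor $m$ enters only because the movement $V_k$ may be spread over $m$ tiny
steps, each of which gains the square of its length. With skipping, the gain is
linear in the movement by (V3).

\begin{theorem}\label{thm:main}
For any admissible $u^0$ and any choice of rounds, SCD stops after at most
\[
\frac{400}{\eps}+5\ln\bigl(1+g(u^0)\bigr)
\]
rounds. Its output $\hat w$ is $\eps$-primal feasible, and $g(u)\le\eps$. The
bound is $O(1/\eps+\ln\ln n)$ for the pivoting start and
$O(1/\eps+\ln\ln(m/n))$ for the uniform start.
\end{theorem}
\begin{proof}
Let $g$ and $g'$ be the errors before and after a round. By \eqref{eq:r3} and
(V3),
\begin{equation}\label{eq:two}
g'\le2\delta+V/n,\qquad g-g'\ge\frac{\delta V}{4n}.
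\end{equation}
The last round of a phase has $V\le\delta n$, so it ends with $g'\le3\delta$.
Every other round lowers the error by more than $\delta^2/4$.

In the first phase $\delta=1$, and \eqref{eq:two} gives $g'\le2+4(g-g')$, that is,
$g'-2\le\frac45(g-2)$. If the phase lasts $\lceil5\ln(1+g(u^0))\rceil$ rounds, the
error is then at most $3$, and at most $12$ further rounds follow in this phase.

A later phase begins with error at most $6\delta$. It has fewer than $24/\delta$
rounds before its last one, and so at most $24/\delta$ rounds in all. The final
threshold $\delta_*$ lies in $(\eps/8,\eps/4]$. Hence the later phases together
have at most $48/\delta_*<384/\eps$ rounds. Since $13+384/\eps\le400/\eps$, the
bound follows.

At termination $g(u)\le3\delta_*\le\eps$. By (P2), \eqref{eq:r1} and
\eqref{eq:r2},
\[
\kappa_i(\hat w)=\kappa_i(w)\,\frac{e^Tw}{n}\le(1+\delta_*)(1+2\delta_*)
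\le1+4\delta_*\le1+\eps .
\]
The last assertion follows from Lemma~\ref{lem:start}.
\end{proof}

The theorem holds for every realization of a random order. It therefore covers
random reshuffling, and also independent uniform sampling, for which a round takes
at most $m(1+\ln m)$ visits in expectation.

\subsection{Local Convergence Rate}
Skipping preserves the linear convergence known for the greedy methods. The proof
is an error bound argument of the kind used in \cite{LuoTseng,AST}.

\begin{theorem}\label{thm:local}
There is a constant $C_X$, depending only on $X$, such that SCD stops after at most
$5\ln(1+g(u^0))+C_X\ln(2/\eps)$ rounds.
\end{theorem}
\begin{proof}
After the first phase, all states lie in the compact convex set
$\mathcal K=\{u\ge0:g(u)\le3\}$, on which $\kappa$ is Lipschitz. The constants
$C_1,C_2$ below depend only on $X$. Fix a minimizer $u^*$ and put
$H=M(u^*)^{-1}$. Then
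\[
h(u)-h^*=\bigl[\tr(HM(u))-n-\ln\det(HM(u))\bigr]
+\sum_iu_i\bigl(1-\kappa_i(u^*)\bigr).
\]
Both terms are nonnegative. On $\mathcal K$, the first is at least a positive
multiple of $\|M(u)-M(u^*)\|^2$. So the set of minimizers is the polyhedron of
those $v\ge0$ for which $M(v)=M(u^*)$ and the second term vanishes. By Hoffman's
theorem \cite{Hoffman}, the distance to a nonempty polyhedron is at most a constant
times the violation of its defining constraints. Thus each $u\in\mathcal K$ has a
minimizer $v$ with
\[
\|u-v\|_1\le C_1\sqrt{h(u)-h^*}.
\]

Let $u$ be the state at the end of a phase with $\delta<1$. Since the last visit
to $i$, the state has moved by at most $\delta n$ in the $\ell_1$ norm, and $u_i$
has not changed. By (V1), $\kappa_i(u)\le1+C_2\delta$ for all $i$, and
$\kappa_i(u)\ge1-C_2\delta$ if $u_i>0$. By convexity,
\[
h(u)-h^*\le\sum_i(1-\kappa_i(u))(u_i-v_i)\le C_2\delta\|u-v\|_1 .
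\]
Therefore $h(u)-h^*\le(C_1C_2\delta)^2$. Each round of the next phase, except the
last, lowers $h$ by more than $n\delta^2/16$. So every phase from the third on has
at most $1+16(C_1C_2)^2/n$ rounds. There are $O(\ln(2/\eps))$ phases, and the first
two were bounded in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:cost}
From the pivoting start, SCD makes $O(n/\eps+n\ln n)$ updates, and $\hat w$ has at
most $800n/\eps$ nonzero entries. If each round is a sweep whose order is known
when it begins, the algorithm can be carried out in
$O(mn^{\omega-1}(1/\eps+\ln\ln n))$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
A full step of SCD has $|t|>\delta/2$, so it lowers $h$ by more than $\delta^2/8$.
Hence there are at most $8ng(u^0)$ full steps in the first phase. A later phase
has at most $48n/\delta$, and all later phases together have at most $768n/\eps$.
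Any other update removes an index from the support, and only full steps add one.
This proves the bound on updates.

In the first phase, every positive weight stays in $(1/2,1]$. Indeed, an increase
is a full step of length more than $1/2$. A decrease has $1/\kappa_i-1>1\ge u_i$,
so it sets $u_i$ to zero. At the end of that phase $e^Tu\le e^Tw\le3n$ by
\eqref{eq:r2}, so at most $6n$ weights are positive. Thus $\hat w$ has at most
$6n+768n/\eps$ nonzero entries.

To carry out a sweep we delay the rank-one updates recursively, as in
\cite{BH,Harvey}. Split the sweep into $\lceil m/n\rceil$ batches of at most $n$
points. For a batch with point matrix $Y$, compute $\Gamma=Y^TM^{-1}Y$ in
$O(n^\omega)$ operations, where $M=M(u)$ is the current matrix. We claim that the
steps of a batch of $r$ points can be found from $\Gamma$ and their weights in
$O(r^\omega)$ operations.

For $r=1$, $\Gamma$ is the required $\kappa_i$. For $r>1$, split the batch in
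halves. Find the steps of the first half recursively from $\Gamma_{11}$, and put
them in a diagonal matrix $T$. By the Woodbury formula, the Gram matrix of the
second half after these steps is
\[
\Gamma_{22}-\Gamma_{21}T(I+\Gamma_{11}T)^{-1}\Gamma_{12}.
\]
The inverse exists, because $\det(I+\Gamma_{11}T)$ is the ratio of the new and old
values of $\det M$. Now recurse on the second half. The cost satisfies
$\tau(r)\le2\tau(\lceil r/2\rceil)+O(r^\omega)$, which proves the claim.

Updating $M$ after a batch also costs $O(n^\omega)$. A sweep therefore costs
$O(mn^{\omega-1})$, as does the initialization. Theorem~\ref{thm:main} completes
the proof.
\end{proof}

\section{Worst-Case Examples}

Our examples consist of blocks of points in mutually orthogonal coordinate
subspaces. The function $h$ is then a sum over the blocks, and a step in one block
does not affect the others. The lower bounds hold for every positive multiple of
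the iterate. By Lemma~\ref{lem:dual}, they also bound the time needed for the
normalized iterate to become $\eps$-primal feasible.

\subsection{The Cyclic Rule without Skipping}

\begin{theorem}\label{thm:slow}
There is an absolute constant $c>0$ with the following property. Let $m=pn$ with
$p$ an integer. In each case below there are $m$ points in $\R^n$ for which $K$
sweeps of exact steps from the uniform start give
\[
h(\lambda u^K)-h^*\ge\frac{cm}{K}\qquad\text{for all }\lambda>0.
\]
\begin{enumerate}
\item[(a)] $p\ge2$, $K\ge p$, and the sweeps run alternately forward and backward.
\item[(b)] $n\ge3$, $p\ge3$, $K\ge p^3/c$, and every sweep uses the order
$1,\ldots,m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is proved in the Appendix. For (a), put $\gamma=p/(16K)\le1/16$. Use $n$
one-dimensional blocks, each with $p$ points of squared lengths
\[
a_i=1-(p-i)\gamma/p,\qquad i=1,\ldots,p .
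\]
In one block put $v_i=a_iu_i$, so that $M=\sum_iv_i$. Initially $v_i\le1/p$. A
visit to $i$ replaces $M$ by $\max\{a_i,M-v_i\}$ and changes $v_i$ by the same
amount. Thus $a_1\le M\le1$ always, and $M\ge a_i$ just after a visit to $i$.

In a forward sweep, each $v_i$ therefore rises by at most $\gamma/p$. In a backward
sweep nothing rises, and for $i<p$ the value $v_i$ falls by at least
$\min\{v_i,\gamma/p\}$. This cancels the preceding rise. Hence, during $K$ sweeps,
\[
v_i\le(1+\gamma)/p\quad(i<p),\qquad v_p\le1/p+K\gamma/p=1/p+1/16 .
\]
Let $q=\lceil p/4\rceil\le p/2$. The last $q$ values $v_i$ sum to at most $19/32$,
while $M\ge15/16$. So the other values sum to at least $1/4$, and for each of them
$1-a_i\ge\gamma/4$. It follows that
\[
e^Tu-M=\sum_iu_i(1-a_i)\ge\sum_iv_i(1-a_i)\ge\gamma/16 .
\]
The optimal value of the block is $1$, and
$\min_\lambda h(\lambda u)=1+\ln(e^Tu/M)\ge1+\gamma/32$. Summing over the blocks
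gives the lower bound $m/(512K)$.
\end{proof}

\subsection{Arbitrary Selection Rules}
We call a coordinate step \emph{short} if it lies between $0$ and the exact step
\eqref{eq:step}, endpoints included. The steps of SCD are short. So are those of
the CD algorithm of \cite{TZL}, which in our scaling increases a weight by
$(\kappa_i-1)/\kappa_i^2$ and decreases it by the exact step.

\begin{theorem}\label{thm:all}
There is an absolute constant $c>0$ such that, for $n\ge2$ and $\eps\le c$, some
$3n$ points in $\R^n$ have the following property. From the uniform or the pivoting
start, any sequence of short steps needs at least $cn/\eps$ updates to reach a
point $u$ with $\min_{\lambda>0}g(\lambda u)\le\eps$. If the steps are arranged in
sweeps, at least $c/\eps$ sweeps are needed.
\end{theorem}
\begin{proof}
Put $\gamma=200\eps$ and assume $\gamma\le1/100$. Use $\lfloor n/2\rfloor\ge n/3$
planar blocks. Each has two copies of $(1,\sqrt\gamma)$, one copy of
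$(1,-\sqrt\gamma)$ and three copies of $(0,1)$. If $n$ is odd, add three copies of
$e_n$. In a block, let $\alpha,\beta,\nu$ be the total weights of the three kinds
of points, and let $\sigma=\alpha+\beta$. Then
\[
\det M=\sigma\nu+4\gamma\alpha\beta .
\]
Both starts have $\sigma=\nu=1$ and $|\alpha-\beta|\ge1/3$.

Minimizing $h$ over $\alpha$ alone, without a sign constraint, gives
$\sigma=1+4\gamma\beta^2/(\nu+4\gamma\beta)$. The case of $\beta$ is symmetric.
Minimizing over $\nu$ gives $\nu=1-4\gamma\alpha\beta/\sigma$. A short step moves
toward these values without passing them. By induction,
\[
1\le\sigma\le1+5\gamma,\qquad1-2\gamma\le\nu\le1 .
\]
Thus an update changes $\alpha-\beta$ by at most $5\gamma$. A block needs at least
$1/(60\gamma)$ updates before $|\alpha-\beta|<1/4$.

Suppose that $|\alpha-\beta|\ge1/4$. Replacing $\alpha$ and $\beta$ by $\sigma/2$
keeps the total weight. It raises $\det M$ by
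$\gamma(\alpha-\beta)^2\ge\gamma/16$, to a value below $2$. Such a block therefore
contributes at least $\gamma/32$ to $h(\lambda u)-h^*$, for every $\lambda$. If
$g(\lambda u)\le\eps$, there are at most $32n\eps/\gamma<n/6$ such blocks. So at
least $n/6$ blocks have each received at least $1/(60\gamma)$ updates. Finally, a
sweep makes at most six updates in a block.
\end{proof}

\section{More Versions of the Algorithm}

\subsection{Other Design and Likelihood Problems}
Let $\pi_j>0$, and let $A_{1j},\ldots,A_{mj}$ be positive semidefinite matrices of
order $n_j$ with a positive definite sum, for $j=1,\ldots,J$. Put
\begin{equation}\label{eq:gen}
F(u)=\sum_{j=1}^J\pi_j\ln\det\Bigl(\sum_{i=1}^mu_iA_{ij}\Bigr),
\qquad n=\sum_{j=1}^J\pi_jn_j .
\end{equation}
This includes multiresponse and prior-averaged D-optimal design. With all $n_j=1$,
it includes maximum likelihood estimation of mixture weights and log-optimal
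portfolios. The multiplicative algorithm has an $O(\eps^{-1}\ln m)$ iteration bound
for problems of this kind \cite{ZhaoMG}.

Define $h$, $g$, $\kappa=\nabla F$ and primal feasibility as before. Replace the
exact step in Algorithm~\ref{alg} by the following rule.
\begin{itemize}
\item If $\kappa_i>1+\delta$, raise $u_i$ to a value at which
$1+\delta/4\le\kappa_i\le1+\delta$.
\item If $\kappa_i<1/(1+\delta)$, lower $u_i$ to a value at which
$\kappa_i\le1-\delta/4$ and either $\kappa_i\ge1/(1+\delta)$ or $u_i=0$.
\end{itemize}

\begin{theorem}\label{thm:gen}
For the objective \eqref{eq:gen} and this step rule, SCD returns an $\eps$-primal
feasible solution in at most $400/\eps+5\ln(1+g(u^0))$ rounds. From the uniform
start this is $O(1/\eps+\ln\ln m)$.
\end{theorem}
\begin{proof}
Properties (P1)--(P3) hold for \eqref{eq:gen}. As a function of $u_i$, the
derivative $\kappa_i$ is continuous and nonincreasing, and it is at most $n/u_i$.
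If the point with $u_i=0$ is not admissible, then $F\to-\infty$ and so
$\kappa_i\to\infty$ as $u_i\to0$. Since also $1/(1+\delta)<1-\delta/4$, the
required steps exist.

Along a step, $h$ falls at rate at least $\delta/4$, so every visit is a
$\delta$-visit. The proofs of Lemmas~\ref{lem:dual} and~\ref{lem:round}, and of the
round bound and output guarantee in Theorem~\ref{thm:main}, use only (P1)--(P3) and
(V1)--(V3). For the uniform start, $u^*\le ne=mu^0$ gives $g(u^0)\le\ln m$.
\end{proof}

\subsection{Streaming Data}
Suppose that the points, labelled by their indices, can only be read in passes. The
order may change from pass to pass. The streaming algorithm of \cite{WY} makes
$O(\eps^{-1}\ln(m/n))$ passes and stores $O(n^2\eps^{-1}\ln(m/n))$ numbers.

\begin{theorem}\label{thm:stream}
A deterministic algorithm finds $M(\hat w)$ for an $\eps$-primal feasible $\hat w$
in $O(1/\eps+\ln\ln(m/n))$ passes. It stores $O(n/\eps+n\ln(m/n))$ weighted points
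and $O(n^2)$ further real numbers.
\end{theorem}
\begin{proof}
In the first pass compute $A_0=\frac1m\sum_ix_ix_i^T$. Add an index $0$ and use the
objective $\ln\det(u_0A_0+\sum_{i\ge1}u_ix_ix_i^T)$, which has the form
\eqref{eq:gen}. Spreading $u_0$ evenly over the points changes neither the matrix
nor the total weight. So the optimal value is unchanged, and an $\eps$-primal
feasible solution of the new problem gives one of the original problem.

Start with $u_0=n$ and all other weights zero. By Lemma~\ref{lem:start},
$g(u^0)\le\ln(m/n)$. In each round, visit index $0$ in memory by the rule of
Section 6.1, using bisection. Then visit the points as they arrive, as in
Algorithm~\ref{alg}. All these are $\delta$-visits, so the round bound and output
guarantee of Theorem~\ref{thm:main} apply.

Besides $A_0$ and the current matrix, we store only the points whose weight has
ever been raised. By the count of full steps in the proof of
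Theorem~\ref{thm:cost}, there are at most $8ng(u^0)+768n/\eps$ of them.
\end{proof}

\section{Conclusions}
For coordinate descent on the MVEE problem, the main findings are these.
\begin{enumerate}
\item The cyclic rule with exact steps has a data-independent rate. For small
$\eps$, in the ranges of Theorem~\ref{thm:slow}, its worst case is
$\Theta(m/(n\eps))$ sweeps.
\item Skipping the nearly optimal coordinates removes the factor $m/n$, in every
order. Up to terms due to the initialization, the method then makes $O(n/\eps)$
updates, as the greedy methods do, and needs only $O(1/\eps)$ passes.
\item Neither count can be improved by another selection rule with short steps
from the standard starts.
\end{enumerate}

The lower bounds do not cover momentum, over-relaxation or Newton type steps. Two
questions remain. First, our output satisfies the one-sided condition of primal
feasibility. We have not shown that the two-sided condition of \cite{AST}, which
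also asks for $\kappa_i\ge1-\eps$ on the support, is reached in equally few sweeps.
Second, our constants are not optimized and we report no numerical tests, so a
practical comparison with the WA algorithm is still needed.

\section{Appendix}
\begin{proof}[Proof of Theorem~\ref{thm:slow}(b)]
We use slowly turning directions, as in the known slow examples for the cyclic
Kaczmarz method (see \cite{OswaldZhou}). Here they lie on a narrow cone. A sweep
rotates the error and shrinks it very little, and the rotation keeps all weights
on the cone positive.

\emph{The points.} Use $\lfloor n/3\rfloor$ three-dimensional blocks, and $p$
copies of a unit vector in each remaining dimension. It suffices to prove a lower
bound of order $p/K$ for one block. Put $\gamma=p/(100K)$. By the choice of $c$, we
may assume that $p^2\gamma$ is below any given absolute constant. All $O(\cdot)$
constants below are absolute.

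Identify $\R^2$ with $\mathbb C$, and let $\zeta=\exp(2\pi\mathrm i/p)$. The block
consists of the cone points
\[
x_j=\bigl(b_j,\ \sqrt\gamma\,y_j\bigr),\qquad y_j=\tfrac1{16}+\zeta^j,\qquad
b_j=\sqrt{1-\gamma|y_j|^2}\qquad(j=1,\ldots,p),
\]
followed by $p$ copies of $e_2$ and $p$ copies of $e_3$. These are unit vectors,
and all weights start at $1/p$. Let $\nu_2,\nu_3$ be the total weights of $e_2$ and
$e_3$. Then
\[
M=\begin{pmatrix}\mu&\sqrt\gamma\,s^T\\ \sqrt\gamma\,s&B\end{pmatrix},\qquad
\mu=\sum_ju_jb_j^2,\quad s=\sum_ju_jb_jy_j,\quad
B=\operatorname{diag}(\nu_2,\nu_3)+\gamma\sum_ju_jy_jy_j^T,
\]
where the sums run over the cone points. Call a state \emph{good} if
\[
|\mu-1|\le2\gamma,\quad|\nu_2-1|\le3\gamma,\quad|\nu_3-1|\le3\gamma,\quad
|s|\le\tfrac18,\quad\tfrac14\le pu_j\le2\ \ (1\le j\le p).
\]
The initial state is good and has $s=\frac1{16}+O(\gamma)$. We prove by induction
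over the visits that all states of the first $K$ sweeps are good. In a good state
the last term of $B$ has norm at most $3\gamma$, so $B=I+O(\gamma)$.

\emph{A visit to an axis point.} At a good state, the Schur complement formula
gives $1/(M^{-1})_{22}=\nu_2+\theta$ with $-\gamma\le\theta\le3\gamma$. A visit to
a copy of $e_2$ moves $\nu_2$ toward $1-\theta$ without passing it. It leaves $\mu$
and $s$ unchanged, so the state remains good. The same holds for $e_3$.

\emph{A visit to a cone point.} At a good state, block inversion gives
\begin{align*}
\kappa_j&=\gamma y_j^TB^{-1}y_j+
\frac{(b_j-\gamma s^TB^{-1}y_j)^2}{\mu-\gamma s^TB^{-1}s}\\
&=2-\mu-2\gamma\langle s,y_j\rangle+\gamma|s|^2+O(\gamma^2).
\end{align*}
Thus $1-1/\kappa_j=O(\gamma)$. Since $u_j\ge1/(4p)$, the step is full, and
\begin{equation}\label{eq:a1}
t_j=1-\mu-2\gamma\langle s,y_j\rangle+\gamma|s|^2+O(\gamma^2).
\end{equation}
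It changes $\mu$ by $t_j+O(\gamma^2)$ and $s$ by $O(\gamma)$. The new values
therefore satisfy
\begin{equation}\label{eq:a2}
\mu=1-2\gamma\langle s,y_j\rangle+\gamma|s|^2+O(\gamma^2).
\end{equation}
In particular, $|\mu-1|\le2\gamma$ still holds. Insert \eqref{eq:a2} for the
previous cone visit into \eqref{eq:a1}. With $y_0=y_p$, every cone step except the
very first satisfies
\begin{equation}\label{eq:a3}
t_j=-2\gamma\langle s,y_j-y_{j-1}\rangle+O(\gamma^2)=O(\gamma/p).
\end{equation}
Hence $s$ and each $u_j$ move by only $O(\gamma)$ during any one sweep.

\emph{A complete sweep.} Let $s_k$ be the value of $s$ after $k$ sweeps. For
$k\ge1$, equation \eqref{eq:a3} shows that the cone steps of sweep $k+1$ are
\[
t_j=-2\gamma\re\bigl(\zeta^{-j}(1-\zeta)s_k\bigr)+O(\gamma^2).
\]
Since $p\ge3$, we have $\sum_jy_j\re(\zeta^{-j}z)=pz/2$ for all $z\in\mathbb C$.
Consequently, with $\rho=1-\gamma p(1-\zeta)$,
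\begin{equation}\label{eq:a4}
s_{k+1}=\rho s_k+O(p\gamma^2),\qquad
t_j=\frac2p\re\bigl(\zeta^{-j}(s_{k+1}-s_k)\bigr)+O(\gamma^2).
\end{equation}
Now
\[
|\rho|^2=1-2\gamma p(1-\gamma p)\bigl(1-\cos(2\pi/p)\bigr)
\in[1-4\pi^2\gamma/p,\,1].
\]
As $K\gamma=p/100$, this gives $\frac34\le|\rho|^k\le1$ for $k\le K$. Iterate the
first relation in \eqref{eq:a4} and sum the second. After sweep $k$, for
$1\le k\le K$,
\[
s_k=\frac{\rho^{k-1}}{16}+O(p^2\gamma),\qquad
pu_j=1+2\re\bigl(\zeta^{-j}(s_k-s_1)\bigr)+O(p^2\gamma).
\]
Thus $\frac1{32}\le|s_k|\le\frac1{12}$ and $\frac12\le pu_j\le\frac32$. The
$O(\gamma)$ changes within a sweep, from these values or from the initial ones,
cannot violate the conditions on $s$ and $u_j$. This completes the induction.

\emph{The error.} All points are unit vectors, so $h(u)=\tr M-\ln\det M$. Also
$\det M=\mu\det B\,(1-\gamma s^TB^{-1}s/\mu)$. Any positive definite matrix $A$ of
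order $r$ has $\tr A-\ln\det A\ge r$. Applying this to $\lambda\mu$ and
$\lambda B$, we get for every $\lambda>0$
\[
h(\lambda u^K)\ge3+\frac{\gamma\,s_K^TB^{-1}s_K}{\mu}\ge3+\frac{\gamma}{2048}.
\]
For comparison, give the cone points the weights $v_j=(1-\frac18\re\zeta^j)/p$ and
each axis total weight $1$. Then $\sum_jv_j=1$ and $\sum_jv_jy_j=0$. So
$M=I+O(\gamma)$ and $h=3+O(\gamma^2)$. The error of the block is therefore at least
$\gamma/4096$, a constant multiple of $p/K$.
\end{proof}

\end{document}
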